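\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Aq}{\mathcal{A}_q}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dKSD}{\mathrm{dKSD}}
\newcommand{\rKSD}{\mathrm{rKSD}}

\begin{document}

\title{Sharp Separation by Kernel Stein Discrepancies\\ for Directional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Matsuda showed that their directional kernel Stein discrepancy vanishes only when two smooth densities on the sphere coincide.
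We make this statement quantitative, for arbitrary probability measures as alternatives.
For the von Mises-Fisher kernel with concentration $\kappa$, we determine how large the maximum mean discrepancy (MMD) can be when the Stein discrepancy is at most $\eps$.
For the original discrepancy and any positive real-analytic null density, the answer is $(\log(1/\eps))^{-2+o(1)}$ on every sphere of dimension at least two.
For its rotation-invariant version and a Fisher-Bingham null, there is a phase transition.
MMD is bounded by a constant multiple of the Stein discrepancy if $\kappa$ exceeds the largest gap between consecutive eigenvalues of the Bingham matrix, and no such bound holds if $\kappa$ is smaller than this gap.
For a generic polynomial log-density of degree $m\ge3$, the answer is $\eps^{2/m+o(1)}$.
\end{abstract}

\section{INTRODUCTION}

Wind directions, bond orientations and normalized feature vectors are all observations on the unit sphere $\Sp^{d-1}\subset\R^d$ \cite{mardia}.
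A standard model for them is the Fisher-Bingham distribution
\begin{equation}\label{eq:FB}
q(x)\propto\exp(x^\top Ax+b^\top x),\quad x\in\Sp^{d-1},
\end{equation}
which is hard to normalize.
Goodness-of-fit tests based on kernel Stein discrepancy \cite{chw,liu} avoid this difficulty, since they use only derivatives of $\log q$.

Xu and Matsuda \cite{xm20} introduced the directional kernel Stein discrepancy (dKSD).
Their Theorem 4 states that, for a universal kernel and smooth densities satisfying two integrability conditions, $\dKSD(p,q)=0$ if and only if $p=q$.
They also found in simulations that, with the von Mises-Fisher kernel $\exp(\kappa x^\top y)$, the Stein test is more powerful than the test based on maximum mean discrepancy (MMD) \cite{gretton}.

The separation theorem was later extended to manifolds \cite{xm21}.
The strongest version we know for this kernel is due to Qu and Vemuri \cite[Theorem 3.4]{qv}.
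They replace coordinate derivatives by global vector fields, and show on compact manifolds that the discrepancy tends to zero exactly under weak convergence to the null. Their theorem gives no rate.
When the reproducing kernel Hilbert space (RKHS) is a Sobolev space, elliptic regularity gives linear control by a second-order Stein discrepancy \cite{barp}. This does not cover the von Mises-Fisher kernel, whose RKHS consists of analytic functions.
On $\R^d$, upper bounds with rates are obtained in \cite{gm,kanagawa} by approximating solutions of the Stein equation, an idea that we also use.
The minimax theory of \cite{hagrass} applies to spheres, but restricts the alternatives by a smoothness condition defined through the Stein kernel itself.

In this paper, we study the \emph{separation modulus} of a discrepancy $D$ at the null distribution $Q$,
\[
\omega_D(\eps)=\sup\{\MMD(P,Q)\mid D(P,Q)\le\eps\}.
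\]
Here $P$ ranges over all probability measures, and MMD uses the same kernel as $D$.
Separation is the statement $\omega_D(0)=0$, and control of weak convergence is the statement $\omega_D(\eps)\to0$ as $\eps\to0$.
We treat both dKSD and the rotation-invariant discrepancy of \cite{qv}, which we denote by rKSD. The two coincide on the circle.
We obtain the following results.
\begin{itemize}
\item We bound MMD in terms of dKSD for every smooth positive null density, every smooth isotropic universal kernel and every alternative. For the von Mises-Fisher kernel, a real-analytic null and $d\ge3$, the sharp rate is $\omega_{\dKSD}(\eps)=(\log(1/\eps))^{-2+o(1)}$.
\item For this kernel and the null \eqref{eq:FB}, let $\gamma$ be the largest gap between consecutive eigenvalues of $A$. We prove $\MMD\le C\cdot\rKSD$ for $\kappa>\gamma$. For $\kappa<\gamma$ the inequality fails, and we find the rate at which it fails.
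\item For the same kernel and a polynomial $\log q$ of degree $m\ge3$, we prove $\omega_{\rKSD}(\eps)\le\eps^{2/m+o(1)}$, with equality for generic polynomials.
\end{itemize}

\paragraph{Paper Outline}
Section \ref{sec:back} collects definitions and standard facts, and Section \ref{sec:dksd} treats dKSD.
Section \ref{sec:poly} gives two tools for rKSD, which are applied to Fisher-Bingham nulls in Section \ref{sec:FB} and to higher degrees in Section \ref{sec:high}.
Section \ref{sec:test} compares the Stein and MMD tests, and Section \ref{sec:conc} lists what remains open.

\section{BACKGROUND}\label{sec:back}

\subsection{Directional Distributions and Spherical Harmonics}

Let $d\ge2$, let $\sigma$ be the uniform distribution on $\Sp^{d-1}$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma)$.
The null is $Q=q\sigma$, where $q\propto e^V$ and $V$ is smooth.
Polynomial $V$ gives the exponential models of \cite{beran}.
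Positive constants $c,C$ may change from line to line and depend on $d$, $q$ and the kernel, but never on $P$.

Let $\Pol_L$ be the space of polynomial functions of degree at most $L$ on $\Sp^{d-1}$, and let $\Pol=\bigcup_L\Pol_L$.
Write $\Pi_\ell$ for the projection onto spherical harmonics of degree $\ell$, $Z_\ell(x,y)$ for its kernel, and $\Pi_{\le L}$ for the projection onto $\Pol_L$.
The rotation fields
\[
X_{ij}=x_i\frac{\partial}{\partial x_j}-x_j\frac{\partial}{\partial x_i}
\]
are skew-symmetric in $L^2(\sigma)$ and commute with $\Pi_\ell$.
The Laplace-Beltrami operator $\Delta_{\Sp}=\sum_{i<j}X_{ij}^2$ equals $-\ell(\ell+d-2)$ on the range of $\Pi_\ell$ \cite{dai}.
We set $\Delta_{\Sp}^{-1}=0$ on constants.
The Sobolev embedding $H^d\subset C^1$ gives, for $f\in\Pol_L$, smooth $\varphi$ and all $j$,
\begin{equation}\label{eq:approx}
\|f\|_{C^1}\le C(L+1)^d\|f\|_2,\qquad
\|\varphi-\Pi_{\le L}\varphi\|_{C^1}\le C_jL^{-j}\|\varphi\|_{C^{j+d}}.
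\end{equation}
If $\varphi$ is real-analytic, then $\|\varphi-\Pi_{\le L}\varphi\|_\infty$ decays exponentially in $L$ \cite{seeley}.

\subsection{Kernel Discrepancies on the Sphere}

A smooth isotropic universal kernel has the form $k=\sum_\ell\lambda_\ell Z_\ell$, where $\lambda_\ell>0$ decays faster than every power of $\ell$.
Its RKHS $\Hk$ has the norm $\|f\|_{\Hk}^2=\sum_\ell\lambda_\ell^{-1}\|\Pi_\ell f\|_2^2$, so the unit ball is bounded in every $C^j$.
The distance
\[
\MMD(P,Q)=\sup_{\|g\|_{\Hk}\le1}(\E_Pg-\E_Qg)
\]
metrizes weak convergence.
For the von Mises-Fisher kernel $k(x,y)=\exp(\kappa x^\top y)$, the Funk-Hecke formula gives
\begin{equation}\label{eq:lambda}
\lambda_\ell(\kappa)=\Gamma(d/2)\sum_{j\ge0}\frac{(\kappa/2)^{\ell+2j}}{j!\,\Gamma(\ell+j+d/2)}
\asymp\frac{(\kappa/2)^\ell}{\Gamma(\ell+d/2)}.
\end{equation}

Let $\theta^1,\dots,\theta^{d-1}$ be spherical coordinates, with $x_i=\sin\theta^1\cdots\sin\theta^{i-1}\cos\theta^i$ for $i<d$ and Jacobian $J=\prod_{i\le d-2}\sin^{d-1-i}\theta^i$.
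The discrepancy of \cite{xm20} is
\[
\dKSD(P,Q)=\sup_{\|f\|_{\Hk^{d-1}}\le1}\E_P[\Aq f],\qquad
\Aq f=\sum_{i=1}^{d-1}\Big(\frac{\partial f_i}{\partial\theta^i}+f_i\frac{\partial}{\partial\theta^i}\log(qJ)\Big).
\]
The coordinates are singular on $\Sigma=\{x_{d-1}=x_d=0\}$, which is empty for $d=2$.
We set $\dKSD(P,Q)=\infty$ if $P(\Sigma)>0$ or if some $\Aq f$ is not $P$-integrable.

The construction of \cite{qv}, applied to the rotation fields, gives
\[
\rKSD(P,Q)=\sup_{\sum_{i<j}\|f_{ij}\|_{\Hk}^2\le1}\ \sum_{i<j}\E_P[T_{ij}f_{ij}],\qquad
T_{ij}f=X_{ij}f+fX_{ij}V.
\]
Since $T_{ij}f=e^{-V}X_{ij}(e^Vf)$, we have $\E_Q[T_{ij}f]=0$.
An orthogonal change of coordinates acts orthogonally on the family $(X_{ij})_{i<j}$, so it leaves rKSD unchanged.
Neither discrepancy requires the normalization constant.

\section{SEPARATION BY dKSD}\label{sec:dksd}

We begin with the original discrepancy.
The alternative need not have a density.

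\begin{Theorem}\label{thm:dksd}
Let $q$ be smooth and positive, let $k$ be a smooth isotropic universal kernel, and put $\Lambda_L=\min_{\ell\le L}\lambda_\ell$.
\begin{enumerate}
\item For each $\delta\in(0,1)$ there is $C$ such that, for all $P$ and all integers $L\ge1$,
\[
\MMD(P,Q)\le C\big(L^{-2+\delta}+L\Lambda_L^{-1/2}\,\dKSD(P,Q)\big).
\]
In particular, $\dKSD(P_n,Q)\to0$ implies $P_n\to Q$ weakly.
\item If $d\ge3$, $q$ is real-analytic and $k$ is the von Mises-Fisher kernel, then
\[
\omega_{\dKSD}(\eps)=(\log(1/\eps))^{-2+o(1)}\quad\text{as }\eps\to0.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $r_i=(x_{i+1}^2+\dots+x_d^2)^{1/2}$ and $r=r_{d-2}$, so that $r_0=1$ and $\Sigma=\{r=0\}$.
In this proof $\partial_i=\partial/\partial\theta^i$, which is a vector field of length at most one.
For $1\le i\le d-2$,
\[
\partial_ix_i=-r_i,\qquad\partial_ir_i=x_i,\qquad\partial_i\log J=(d-1-i)x_i/r_i.
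\]
For part 1, we may assume that $L$ is large and that $e_L=\Lambda_L^{-1/2}\dKSD(P,Q)$ is finite. Then
\begin{equation}\label{eq:polytest}
|\E_P[\Aq f]|\le e_L\|f\|_2\quad\text{for }f\in\Pol_L^{d-1}.
\end{equation}
Let $\eta=L^{-1+\delta/2}$. By \eqref{eq:approx}, for large $L$,
\begin{equation}\label{eq:eta}
\|\varphi\|_{C^j}\le C_j\eta^{-3-j}\text{ for all }j
\quad\Longrightarrow\quad\|\varphi-\Pi_{\le L-2}\varphi\|_{C^1}\le\eta^2.
\end{equation}

\emph{Step 1: mass near $\Sigma$.}
Put $U_i=(r_i^2+\eta^2)^{-1}$.
Fix $1\le i\le d-2$, let $\varphi=U_{i-1}U_i^{1/2}/q$, and let $f$ have the single nonzero component $f_i=x_i\varphi$.
The factor $U_{i-1}$ does not depend on $\theta^i$.
Using $r_iU_i^{1/2}\le1$ and $x_i^2U_{i-1}U_i=U_i-U_{i-1}$, we obtain
\begin{align*}
q\,\Aq f&=U_{i-1}\Big(-r_iU_i^{1/2}+\frac{x_i^2U_i^{1/2}}{r_i}(d-2-i+\eta^2U_i)\Big)\\
&\ge(d-2-i+\eta^2U_i)U_i-d\,U_{i-1}.
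\end{align*}
Now replace $\varphi$ by $\Pi_{\le L-2}\varphi+\eta^2$.
By \eqref{eq:eta}, the change is nonnegative and has $C^1$ norm at most $2\eta^2$.
Since $x_i\partial_i\log J\ge0$, it lowers $\Aq f$ by at most $C\eta^2$.
Hence \eqref{eq:polytest} gives
\[
\E_P[(d-2-i+\eta^2U_i)U_i]\le C(\E_PU_{i-1}+1+\eta^{-3}e_L).
\]
Starting from $U_0\le1$, induction gives $\E_PU_i\le C(1+\eta^{-3}e_L)$ for $i\le d-3$, and then the same bound for $\eta^2\E_PU_{d-2}^2$.
Therefore
\begin{equation}\label{eq:mass}
P(r\le2\eta)\le25\eta^4\,\E_PU_{d-2}^2\le C(\eta^2+\eta^{-1}e_L).
\end{equation}

\emph{Step 2: the Stein equation away from $\Sigma$.}
Let $\|g\|_{\Hk}\le1$ and $G=q(g-\E_Qg)$.
Let $O_t$ rotate the last two coordinates by the angle $t$, and put
\[
G_0(x)=\frac1{2\pi}\int_0^{2\pi}G(O_tx)\dd t,\qquad
G_1(x)=\frac1{2\pi}\int_0^{2\pi}t\,G(O_tx)\dd t.
\]
Then $X_{d-1,d}G_1=G-G_0$.
So the vector field $W=\nabla\Delta_{\Sp}^{-1}G_0+G_1X_{d-1,d}$ satisfies $\operatorname{div}W=G$, and it is bounded in every $C^j$ uniformly in $g$.
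Its last two Euclidean components vanish on $\Sigma$, because $\Delta_{\Sp}^{-1}G_0$ is invariant under $O_t$.
Thus $|W\cdot\nabla r|\le Cr$.

Take a smooth $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$, and write $\chi(r/\eta)W/q=\sum_if_i\partial_i$.
Then $\Aq f=q^{-1}\operatorname{div}(\chi(r/\eta)W)$, so
\[
|\Aq f-(g-\E_Qg)|\le C\,\mathbf 1\{r\le2\eta\}.
\]
Derivatives of order $j\ge1$ of the coordinates $\theta^i$ are $O(r^{-j})$.
Hence $\|f_i\|_{C^j}\le C_j\eta^{-1-j}$, and \eqref{eq:eta} applies to $f_i/r^2$.
Replace $f_i$ by the polynomial $r^2\Pi_{\le L-2}(f_i/r^2)$, whose norm is at most $C/\eta$.
As $r^2\partial_i\log J$ is bounded, this changes $\Aq f$ by at most $C\eta^2$.
Now \eqref{eq:polytest} and \eqref{eq:mass} give $|\E_Pg-\E_Qg|\le C(\eta^2+\eta^{-1}e_L)$, which proves part 1.

For the von Mises-Fisher kernel, take $L=\lfloor\log(1/\eps)/\log\log(1/\eps)\rfloor$.
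Then $L\Lambda_L^{-1/2}\eps=\eps^{1/2+o(1)}$ by \eqref{eq:lambda}, and the upper bound in part 2 follows.

\emph{Step 3: the lower bound.}
Let $\vartheta=\theta^{d-2}$.
For even $N$, let $P_N$ have density $q(1+\frac12\cos N\vartheta)/z_N$, where $z_N\in[\frac12,\frac32]$ is the normalization constant.
We integrate by parts in each angle. There are no boundary terms, since $J$ vanishes at the ends of the nonperiodic angles. This gives
\[
\E_{P_N}[\Aq f]=\frac N{2z_N}\int\sin(N\vartheta)\,qf_{d-2}\dd\sigma.
\]
Under $\sigma$, the angle $\vartheta$ has density $\frac12\sin\vartheta$ and is independent of the other angles.
Averaging an element of $\Pol_{N-2}$ over those angles gives a polynomial in $\cos\vartheta$ of degree at most $N-2$.
Hence $\sin N\vartheta$ is orthogonal to $\Pol_{N-2}$.
Uniformly over $\|f\|_{\Hk^{d-1}}\le1$, both $q$ and $f_{d-2}$ are within $Ce^{-cN}$ of $\Pol_{N/2-1}$ in the supremum norm.
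Therefore $\dKSD(P_N,Q)\le CNe^{-cN}$.

Now take $g=r^2\in\Hk$ and $\psi(\vartheta)=\sin\vartheta\,\E_\sigma[q(g-\E_Qg)\mid\vartheta]$.
The function $\psi$ is smooth on $[0,\pi]$, and $\psi'(0)<0<\psi'(\pi)$ because $g$ vanishes at both ends.
Two integrations by parts give
\[
\E_{P_N}g-\E_Qg=\frac1{4z_N}\int_0^\pi\psi(\vartheta)\cos N\vartheta\dd\vartheta
=\frac{\psi'(\pi)-\psi'(0)}{4z_NN^2}+O(N^{-3}).
\]
So $\MMD(P_N,Q)\ge cN^{-2}$ for large $N$, and we take $N$ of order $\log(1/\eps)$.
\end{proof}

On $\Sp^2$ the alternatives $P_N$ have positive real-analytic densities, so the logarithmic rate already occurs in the setting of \cite{xm20}.
We show next that, for polynomial $V$, removing the coordinate singularity makes the rate polynomial.

\section{STEIN'S OPERATOR ON POLYNOMIALS}\label{sec:poly}

From now on, $k$ is the von Mises-Fisher kernel and $V$ is a polynomial of degree at most $m$, where $m\ge2$.
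For small $\eps$, let $L_\eps$ be the largest $L$ with $\lambda_L(\kappa)\ge\eps^2$. By \eqref{eq:lambda},
\begin{equation}\label{eq:L}
L_\eps\sim\frac{2\log(1/\eps)}{\log\log(1/\eps)},\qquad L_\eps!=\eps^{-2+o(1)},\qquad C^{L_\eps}=\eps^{o(1)}.
\end{equation}

\subsection{Approximate Solutions of the Stein Equation}

\begin{Lemma}\label{lem:solve}
There is $C$ such that, for all $\|g\|_{\Hk}\le1$ and $L\ge1$, some $f_{ij}\in\Pol_L$ satisfy
\[
\|f_{ij}\|_{\Hk}\le C^L(L!)^{1/2-1/m},\qquad
\Big\|g-\E_Qg-\sum_{i<j}T_{ij}f_{ij}\Big\|_\infty\le C^L(L!)^{-1/m}.
\]
\end{Lemma}

\begin{proof}
Consider the class of functions $\sum_\ell h_\ell$ with $h_\ell\in\Pol_\ell$ and $\|h_\ell\|_\infty\le K^{\ell+1}(\ell!)^{-1/m}$ for some $K$.
It contains $g$, by \eqref{eq:approx} and \eqref{eq:lambda}.
It contains $e^{\pm V}$, since $(mj)!\le m^{mj}(j!)^m$.
It is closed under products, since $(j+\ell)!\le2^{j+\ell}j!\,\ell!$.
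It is closed under $X_{ij}\Delta_{\Sp}^{-1}$, which preserves $\Pol_\ell$ and is a contraction in $L^2(\sigma)$.
Hence it contains
\[
F_{ij}=e^{-V}X_{ij}\Delta_{\Sp}^{-1}\big(e^V(g-\E_Qg)\big),
\]
with $K$ independent of $g$, and $\sum_{i<j}T_{ij}F_{ij}=g-\E_Qg$.
Let $f_{ij}$ be the sum of the terms of $F_{ij}$ with $\ell\le L$.
The first bound follows from $\|h\|_{\Hk}\le C^{\ell+1}(\ell!)^{1/2}\|h\|_2$ on $\Pol_\ell$.
The second follows by applying \eqref{eq:approx} to each remaining term.
\end{proof}

\subsection{Spurious Functionals}

Let $\mu$ be a linear functional on $\Pol$, possibly complex-valued.
Let $\mu_\ell$ be the harmonic of degree $\ell$ with $\mu(\Pi_\ell f)=\int f\mu_\ell\dd\sigma$, and put $\mu_{\le L}=\sum_{\ell\le L}\mu_\ell$.
The norm of $\mu$ dual to $\Hk$ is given by
\begin{equation}\label{eq:dual}
\|\mu\|_\kappa^2=\sum_\ell\lambda_\ell(\kappa)\|\mu_\ell\|_2^2=\sum_\alpha\frac{\kappa^{|\alpha|}}{\alpha!}|\mu(x^\alpha)|^2\in[0,\infty].
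\end{equation}
The two sums agree coefficient by coefficient in $\kappa$, as is seen by applying $\mu\otimes\bar\mu$ to $(x^\top y)^j/j!$.
In this notation,
\[
\MMD(P,Q)=\|P-Q\|_\kappa,\qquad\rKSD^2(P,Q)=\sum_{i<j}\|(P-Q)\circ T_{ij}\|_\kappa^2.
\]

We call $\mu$ \emph{spurious} if $\mu\ne0$, $\mu(1)=0$ and $\mu\circ T_{ij}=0$ on $\Pol$ for all $i<j$.
Such extra solutions of integration-by-parts identities are familiar from the Schwinger-Dyson equations, where they arise from complex contours \cite{gp,ss}.
Their truncations give alternatives that rKSD nearly misses.

\begin{Lemma}\label{lem:trunc}
If $\mu$ is spurious, then there is $C$ such that $\omega_{\rKSD}(\eps)\ge L^{-C}/\|\mu_{\le L}\|_2$ for small $\eps$, where $L=L_\eps$.
\end{Lemma}

\begin{proof}
By passing to the real or imaginary part, we may assume that $\mu$ is real.
Put $P=Q+s\mu_{\le L}\sigma$ with $s=L^{-K}/\|\mu_{\le L}\|_2$ and $K=d+m+2$.
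By \eqref{eq:approx} and $\mu(1)=0$, this is a probability measure with a smooth positive density when $L$ is large.
Since $\mu\ne0$, we have $\MMD(P,Q)\ge cs$.

The functional $(P-Q)\circ T_{ij}$ has density $s(\mu_{\le L}X_{ij}V-X_{ij}\mu_{\le L})$, whose $L^2$ norm is at most $CL^{1-K}$.
It vanishes on $\Pol_{L-m}$, because $T_{ij}\Pol_{L-m}\subset\Pol_L$.
By \eqref{eq:lambda}, $\lambda_\ell\le CL^m\lambda_{L+1}\le CL^m\eps^2$ for $\ell>L-m$.
Hence $\rKSD(P,Q)\le CL^{1-K+m/2}\eps\le\eps$.
\end{proof}

\section{SEPARATION FOR FISHER-BINGHAM NULLS}\label{sec:FB}

Let $V=x^\top Ax+b^\top x$. By orthogonal invariance, we take $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\le\dots\le a_d$. Put
\[
\gamma=\max_{j<d}(a_{j+1}-a_j).
\]

\subsection{Generating Functions}

For a functional $\mu$ with $\|\mu\|_\kappa<\infty$, let $M_\mu(u)=\sum_\alpha\mu(x^\alpha)u^\alpha/\alpha!$ for $u\in\Cx^d$.
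By \eqref{eq:dual}, this is an entire function in the Bargmann-Fock space \cite{bargmann}, with
\[
\|\mu\|_\kappa^2=(\pi\kappa)^{-d}\int_{\Cx^d}|M_\mu(u)|^2e^{-|u|^2/\kappa}\dd u,\qquad
|M_\mu(u)|\le\|\mu\|_\kappa\,e^{|u|^2/(2\kappa)}.
\]
In this section, $\partial_j$ is the complex derivative in the $j$th variable, $\Delta=\sum_j\partial_j^2$, and $z\cdot w=\sum_jz_jw_j$.
The equation of the sphere gives $\Delta M_\mu=M_\mu$.
Conversely, every entire solution of $\Delta M=M$ defines a functional on $\Pol$ by $\mu(x^\alpha)=\partial^\alpha M(0)$.
Applying $T_{ij}$ to $e^{u\cdot x}$ shows that $M_{\mu\circ T_{ij}}=R_{ij}M_\mu$, where
\[
R_{ij}=D_j\partial_i-D_i\partial_j,\qquad D_j=u_j+b_j+2a_j\partial_j.
\]
The equations $\Delta M=M$ and $R_{ij}M=0$ come from the Fisher-Bingham system, whose holonomic rank is $2d$ \cite{koyama}.
We do not use the rank. What matters here is how fast the solutions grow.

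We first construct a solution of moderate growth.
It is obtained from the one-dimensional integral for the normalization constant \cite{kw,ks} by passing the contour through the widest gap.

\begin{Lemma}\label{lem:contour}
If $\gamma>0$, there is a spurious $\mu$ with $\|\mu\|_{\kappa'}<\infty$ for all $\kappa'<\gamma$.
\end{Lemma}

\begin{proof}
Let $a_{l+1}-a_l=\gamma$, $h=\gamma/2$ and $t_0=a_l+h$.
Let $\mathcal C$ be the polygonal path through $-\infty-\ii h$, $t_0-\ii h$, $t_0+\ii h$ and $-\infty+\ii h$.
It stays at distance at least $h$ from every $a_j$.
With square roots chosen continuously along $\mathcal C$, put
\[
M(u)=\int_{\mathcal C}F_t(u)\dd t,\qquad
F_t(u)=e^t\prod_{j=1}^d(t-a_j)^{-1/2}\exp\frac{(u_j+b_j)^2}{4(t-a_j)}.
\]
Differentiation gives $D_jF_t=2t\,\partial_jF_t$ and $(1-\Delta)F_t=\partial F_t/\partial t$.
Hence $R_{ij}M=0$ and $\Delta M=M$.
Moreover, $|M(u)|\le C\exp(|u+b|^2/(2\gamma))$.

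Take $u+b=s(e_l+\ii e_{l+1})$, where $s>0$ and $e_j$ are the coordinate vectors, and write $\tau=t-t_0$.
The part of the exponent that depends on $u$ is $s^2h/(2(h^2-\tau^2))$.
On the vertical segment it is real and has a unique, nondegenerate maximum $s^2/\gamma$ at $\tau=0$.
On the two half-lines its modulus is at most $s^2/(\sqrt2\gamma)$.
Laplace's method gives $|M(u)|\ge cs^{-1}e^{s^2/\gamma}$ for large $s$.
Since $|M_Q(u)|\le e^{|u|}$, the function $M-M(0)M_Q$ is nonzero. It generates the required functional.
\end{proof}

\subsection{Estimates Above the Threshold}

For $\kappa>\gamma$ we linearize $R_{ij}$ at infinity, in the spirit of H\"ormander's localization of subelliptic estimates \cite{hormander}.
For $\zeta\in\Cx^d$, define the translate
\[
M^{\zeta,\kappa}(z)=M(\zeta+z)\exp\big(-(z\cdot\bar\zeta+|\zeta|^2/2)/\kappa\big).
\]
It is entire and satisfies $|M^{\zeta,\kappa}(z)|^2e^{-|z|^2/\kappa}=|M(\zeta+z)|^2e^{-|\zeta+z|^2/\kappa}$.
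Let $\mathbb B$ be the unit ball of $\Cx^d$.

\begin{Lemma}\label{lem:limit}
Let $\kappa_n\to\kappa>\gamma$ and $|\zeta_n|\to\infty$, and let $M_n$ be entire with $\Delta M_n=M_n$. Assume the following:
\begin{itemize}
\item $G_n=M_n^{\zeta_n,\kappa_n}$ converges locally uniformly to $G$, and $|G(z)|\le Ce^{|z|^2/(2\kappa)+C|z|}$.
\item $|\zeta_n|^{-1}(R_{ij}M_n)^{\zeta_n,\kappa_n}\to0$ in $L^2(\mathbb B)$ for all $i\ne j$.
\end{itemize}
Then $G=0$.
\end{Lemma}

\begin{proof}
Suppose $G\ne0$.
Put $s_n=|\zeta_n|$, and pass to a subsequence with $\zeta_n/s_n\to\xi$.
Let $w^n=\bar\zeta_n/(s_n\kappa_n)$ and $v^n=\zeta_n/s_n+2Aw^n$. Their limits are $w=\bar\xi/\kappa$ and $v=\xi+2Aw$.
Translation turns $\partial_j$ into $\partial_j+s_nw_j^n$ and $D_j$ into $D_j+s_nv_j^n$.
Dividing the translate of $\Delta M_n=M_n$ by $s_n^2$ and taking the limit gives $\xi\cdot\xi=0$.
Next,
\begin{align*}
s_n^{-1}(R_{ij}M_n)^{\zeta_n,\kappa_n}={}&s_n(v_j^nw_i^n-v_i^nw_j^n)G_n\\
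&+(w_i^nD_j+v_j^n\partial_i-w_j^nD_i-v_i^n\partial_j)G_n+s_n^{-1}R_{ij}G_n.
\end{align*}
The left side and the last two terms converge in $L^2(\mathbb B)$.
As $G\ne0$, the numbers $s_n(v_j^nw_i^n-v_i^nw_j^n)$ have finite limits $c_{ij}$.
In particular, $v=2tw$ for some $t\in\Cx$, and
\begin{equation}\label{eq:linear}
\big(w_i(D_j-2t\partial_j)-w_j(D_i-2t\partial_i)+c_{ij}\big)G=0.
\end{equation}

The relation $v=2tw$ reads $\kappa\xi_j=2(t-a_j)\bar\xi_j$ for all $j$.
Multiplying by $\xi_j$ and summing gives $t=\sum_ja_j|\xi_j|^2\in[a_1,a_d]$.
So there is an index $j$ for which $\tau=2(t-a_j)$ satisfies $|\tau|\le\gamma<\kappa$.
For this index, the relation forces $\xi_j=0$ and hence $w_j=0$.
Choose $i$ with $w_i\ne0$.
Then \eqref{eq:linear} becomes $\tau\partial_jG=(z_j+\beta)G$ for a constant $\beta$.

If $\tau=0$, this gives $G=0$.
Otherwise $G$ is $\exp((z_j+\beta)^2/(2\tau))$ times a function of the other variables.
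Since $|\tau|<\kappa$, the growth bound along the real or the imaginary $z_j$-axis forces that function to vanish.
Both cases contradict $G\ne0$.
\end{proof}

We draw two consequences. The first is a compactness estimate.

\begin{Lemma}\label{lem:apriori}
Let $\kappa>\gamma$. For an entire $M$ with $\Delta M=M$, put
\[
\psi(u)=|M(u)|^2e^{-|u|^2/\kappa},\qquad\rho(u)=\sum_{i<j}|R_{ij}M(u)|^2e^{-|u|^2/\kappa}.
\]
If $\int|u|^2\psi<\infty$, then $\int|u|^2\psi\le C\int(\psi+\rho)$, where $C$ does not depend on $M$.
\end{Lemma}

\begin{proof}
We claim that for every $\eta>0$ there is $K$ such that, for all such $M$ and all $|\zeta|\ge K$,
\begin{equation}\label{eq:local}
\psi(\zeta)\le\frac K{|\zeta|^2}\int_{\mathbb B}\rho(\zeta+z)\dd z+\eta\int_{\Cx^d}\psi(\zeta+z)e^{-|z|}\dd z.
\end{equation}
Otherwise, take counterexamples $M_n,\zeta_n$ for $K=n$, scaled so that $G_n=M_n^{\zeta_n,\kappa}$ has $|G_n(0)|=1$.
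Then $\int|G_n|^2e^{-|z|^2/\kappa-|z|}\dd z\le1/\eta$, and the second assumption of Lemma \ref{lem:limit} holds.
The mean value inequality on $\mathbb B$, applied to $G_n^{z,\kappa}$, gives $|G_n(z)|\le C\eta^{-1/2}e^{|z|^2/(2\kappa)+|z|/2}$.
By Montel's theorem, a subsequence converges locally uniformly to some $G$ with the same bound and $|G(0)|=1$.
This contradicts Lemma \ref{lem:limit}.

Multiply \eqref{eq:local} by $|\zeta|^2$ and integrate over $|\zeta|\ge K$.
Using $|\zeta|^2\le2|\zeta+z|^2+2|z|^2$, we get
\[
\int|u|^2\psi\le K^2\int\psi+C_dK\int\rho+C_d\,\eta\int(1+|u|^2)\psi,
\]
where $C_d$ depends only on $d$. Now take $\eta=1/(2C_d)$.
\end{proof}

The second consequence is the converse of Lemma \ref{lem:contour}.

\begin{Lemma}\label{lem:unique}
If $\kappa>\gamma$, no spurious functional has $\|\mu\|_\kappa<\infty$.
\end{Lemma}

\begin{proof}
Suppose that $\mu$ is such a functional.
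Put $\phi(s)=\log\max_{|u|=s}|M_\mu(u)|$, which is continuous and nondecreasing for $s>0$, and let $\varrho=\limsup_{s\to\infty}\phi(s)/s^2\in[0,1/(2\kappa)]$.

Assume first that $\varrho>0$.
Choose $s_n\to\infty$ and positive $\delta_n\to0$ such that $\phi(s_n)\ge(\varrho-\delta_n^2)s_n^2$, and $\phi(s)\le(\varrho+\delta_n^2)s^2$ for $s\ge s_n/2$.
Let $t_n$ maximize $\phi(s)-\varrho s^2-\delta_n(s-s_n)^2$ on $[s_n/2,2s_n]$.
Comparison with $s=s_n$ gives $(t_n-s_n)^2\le5\delta_ns_n^2$, so $t_n/s_n\to1$.
With $\varrho_n=\varrho+\delta_n(1-s_n/t_n)$, maximality can be rewritten as
\[
\phi(s)-\varrho_ns^2\le\phi(t_n)-\varrho_nt_n^2+\delta_n\frac{s_n}{t_n}(s-t_n)^2,\quad s\in[s_n/2,2s_n].
\]
Let $\zeta_n$ maximize $|M_\mu|$ on $|u|=t_n$, and put $\kappa_n=1/(2\varrho_n)$.
Let $G_n$ be the multiple of $M_\mu^{\zeta_n,\kappa_n}$ with $G_n(0)=1$.
For large $n$ and $|z|\le s_n/4$, the last inequality gives
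\[
|G_n(z)|\le\exp\big(|z|^2/(2\kappa_n)+2\delta_n|z|^2\big).
\]
So a subsequence converges to some $G$ with $G(0)=1$ and $|G(z)|\le e^{\varrho|z|^2}$.
Since $\kappa_n\to1/(2\varrho)\ge\kappa>\gamma$, this contradicts Lemma \ref{lem:limit}.

Hence $\varrho=0$, and $\|\mu\|_{\kappa'}<\infty$ for every $\kappa'$.
Let $g\in\Pol$ with $\|g\|_{\Hk}\le1$, and take $f_{ij}$ from Lemma \ref{lem:solve} with $m=2$.
For large $L$, the error $g_L=g-\E_Qg-\sum_{i<j}T_{ij}f_{ij}$ lies in $\Pol_{L+2}$, and
\[
|\mu(g)|=|\mu(g_L)|\le\|\mu\|_{\kappa'}\,\lambda_{L+2}(\kappa')^{-1/2}\,C^L(L!)^{-1/2}.
\]
Here $C$ does not depend on $\kappa'$.
By \eqref{eq:lambda}, the right side tends to zero when $\kappa'>2C^2$.
Thus $\mu=0$, a contradiction.
\end{proof}

\subsection{The Phase Transition}

We can now prove our main result.

\begin{Theorem}\label{thm:FB}
Let $Q$ be the Fisher-Bingham distribution \eqref{eq:FB} on $\Sp^{d-1}$, $d\ge2$, and let $k(x,y)=\exp(\kappa x^\top y)$.
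\begin{enumerate}
\item If $\kappa>\gamma$, there is $C$ such that every probability measure $P$ satisfies
\[
\MMD(P,Q)\le C\cdot\rKSD(P,Q).
\]
Moreover, $\omega_{\rKSD}(\eps)\asymp\eps$ as $\eps\to0$.
\item If $\kappa\le\gamma$, then as $\eps\to0$,
\[
\omega_{\rKSD}(\eps)=\eps\,\exp\Big\{\Big(\log\frac\gamma\kappa+o(1)\Big)\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big\}.
\]
In particular, if $\kappa<\gamma$, the inequality in part 1 fails for every $C$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Along $P=(1-s)Q+s\delta_x$, both discrepancies are proportional to $s$.
So $\omega_{\rKSD}(\eps)\ge c\eps$ for small $\eps$, whatever the value of $\kappa$.

Let $\kappa>\gamma$, and suppose that $\rKSD(P_n,Q)/\MMD(P_n,Q)\to0$.
Let $M_n$ be the generating function of $(P_n-Q)/\MMD(P_n,Q)$.
It has Bargmann-Fock norm one and exponential growth, and $R_{ij}M_n\to0$ in that norm.
By Montel's theorem, a subsequence converges locally uniformly to some $M$, with $\Delta M=M$, $R_{ij}M=0$ and $M(0)=0$.
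By Lemma \ref{lem:apriori}, the integrals $\int|u|^2|M_n|^2e^{-|u|^2/\kappa}\dd u$ are bounded.
No mass can therefore escape to infinity, and $M$ has norm one.
This contradicts Lemma \ref{lem:unique} and proves part 1.

Now let $\kappa\le\gamma<\kappa'$, $\rKSD(P,Q)\le\eps$ and $L=L_\eps$.
By \eqref{eq:approx}, the functionals $\nu^{ij}=(P-Q)\circ T_{ij}$ satisfy $\|\nu^{ij}_\ell\|_2\le C(\ell+1)^d$.
By \eqref{eq:lambda}, $\lambda_\ell(\kappa')\asymp(\kappa'/\kappa)^\ell\lambda_\ell(\kappa)$.
We apply part 1 at $\kappa'$ and split the first sum in \eqref{eq:dual} at $L$:
\begin{align*}
\|P-Q\|_\kappa^2\le\|P-Q\|_{\kappa'}^2\le C\sum_{i<j}\|\nu^{ij}\|_{\kappa'}^2
&\le C(\kappa'/\kappa)^L\eps^2+C\sum_{\ell>L}\ell^{2d}\lambda_\ell(\kappa')\\
&\le CL^{2d}(\kappa'/\kappa)^L\eps^2.
\end{align*}
Using \eqref{eq:L} and letting $\kappa'\downarrow\gamma$ gives the upper bound in part 2.

For $\kappa=\gamma$, the lower bound was shown at the start.
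For $\kappa<\kappa'<\gamma$, the functional of Lemma \ref{lem:contour} satisfies $\|\mu_{\le L}\|_2\le C\lambda_L(\kappa')^{-1/2}$.
Lemma \ref{lem:trunc} then gives $\omega_{\rKSD}(\eps)\ge L^{-C}(\kappa'/\kappa)^{L/2}\eps$, and we let $\kappa'\uparrow\gamma$.
\end{proof}

The threshold does not depend on $b$.
A von Mises-Fisher null has $\gamma=0$, so the linear bound holds for every $\kappa$.
For the Bingham null in the experiments of \cite{xm20}, $A$ is the identity plus the all-ones matrix, and $\gamma=d$.

\section{SEPARATION FOR NULLS OF HIGHER DEGREE}\label{sec:high}

Let $V_m$ be the homogeneous part of $V$ of degree $m$.
We call $V$ \emph{nondegenerate} if the forms $\sum_jx_j^2$ and $X_{ij}V_m$, $i<j$, have no common zero in $\Cx^d\setminus\{0\}$.
At a common zero $z$, the gradient of $V_m$ is a multiple of $z$, and $V_m(z)=0$ by Euler's identity.
So $V$ is nondegenerate whenever the projective hypersurface $V_m=0$ is transverse to the quadric $\sum_jz_j^2=0$.
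By Bertini's theorem, this holds for all coefficients outside a proper algebraic subset.
On the circle, it holds for every trigonometric polynomial of exact degree $m$.

\begin{Theorem}\label{thm:high}
Let $V$ be a polynomial of degree $m\ge3$, and let $\kappa>0$.
Then $\omega_{\rKSD}(\eps)\le\eps^{2/m+o(1)}$ as $\eps\to0$.
If $V$ is nondegenerate, then $\omega_{\rKSD}(\eps)=\eps^{2/m+o(1)}$.
\end{Theorem}

\begin{proof}
Lemma \ref{lem:solve} gives $\omega_{\rKSD}(\eps)\le C^L(L!)^{-1/m}\big(1+\eps(L!)^{1/2}\big)$.
Taking $L=L_\eps$ and using \eqref{eq:L} proves the upper bound.
For the lower bound, by Lemma \ref{lem:trunc} and \eqref{eq:L}, it suffices to find a spurious $\mu$ with $\|\mu_\ell\|_2\le C^{\ell+1}(\ell!)^{1/m}$.

\emph{Step 1: a recursion for the moments.}
By the Nullstellensatz, there is $N>m$ such that every monomial of degree $N$ lies in the ideal generated by $\sum_jx_j^2$ and the $X_{ij}V_m$.
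Hence, on the sphere,
\[
x^\beta=\sum_{i<j}c^\beta_{ij}X_{ij}V+p_\beta\qquad(|\beta|=N),
\]
with real polynomials satisfying $\deg c^\beta_{ij}\le N-m$ and $\deg p_\beta<N$.
For real $s\ne0$, let $\mathcal N_s$ be the space of real functionals on $\Pol$ that vanish on the range of every $T^s_{ij}=X_{ij}+s(X_{ij}V)$.
For each $\alpha$ with $|\alpha|\ge N$, fix $\beta\le\alpha$ with $|\beta|=N$.
Then every $\mu\in\mathcal N_s$ satisfies
\begin{equation}\label{eq:rec}
\mu(x^\alpha)=\mu(p_\beta x^{\alpha-\beta})-s^{-1}\sum_{i<j}\mu\big(X_{ij}(c^\beta_{ij}x^{\alpha-\beta})\big).
\end{equation}

\emph{Step 2: growth.}
For $\mu\in\mathcal N_1$, put $B_\ell=\max_{|\alpha|\le\ell}|\mu(x^\alpha)|$.
By \eqref{eq:rec}, $B_\ell\le C(B_{\ell-1}+\ell B_{\ell-m})$ for $\ell\ge N$.
Since $\ell!/(\ell-m)!\ge(\ell/m)^m$, induction gives $B_\ell\le C^{\ell+1}(\ell!)^{1/m}$.
Comparing the coefficients of $\kappa^\ell$ in \eqref{eq:dual}, we find
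\[
\frac{\Gamma(d/2)}{2^\ell\,\Gamma(\ell+d/2)}\|\mu_\ell\|_2^2\le\frac{d^\ell}{\ell!}B_\ell^2.
\]
So every element of $\mathcal N_1$ has the required growth.

\emph{Step 3: existence.}
It remains to show $\dim\mathcal N_1\ge2$, for then some nonzero element vanishes at $1$.
Let $K$ be the number of monomials of degree less than $N$.
Any vector $y\in\R^K$ of values on these monomials extends by \eqref{eq:rec} to a linear form on $\R[x_1,\dots,x_d]$.
The extension defines an element of $\mathcal N_s$ exactly when it vanishes on all $(\sum_jx_j^2-1)x^\alpha$ and all $T^s_{ij}x^\alpha$.
These are linear equations in $y$ whose coefficients are polynomials in $1/s$, and their solution space is isomorphic to $\mathcal N_s$.
It always contains the moment vector of the distribution $Q_s\propto e^{sV}\sigma$.

Suppose $\dim\mathcal N_1=1$.
Then some $K-1$ of the equations are independent at $s=1$, and hence for all but finitely many $s$.
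For those $s$, Cramer's rule shows that the moment vector of $Q_s$ is proportional to a fixed vector of polynomials in $1/s$.
Thus $\E_{Q_s}V$ agrees with a rational function of $s$.
However, $\E_{Q_s}V$ tends to the maximum of $V$ on the sphere as $s\to+\infty$, and to the minimum as $s\to-\infty$.
A rational function cannot have two different finite limits at infinity, so $V$ is constant on the sphere.
Then $\sum_jx_j^2$ divides $V_m$ and every $X_{ij}V_m$, which contradicts nondegeneracy.
\end{proof}

\section{GOODNESS-OF-FIT TESTING VIA rKSD}\label{sec:test}

Let $\hat P_n$ be the empirical measure of $n$ independent observations from $P_n$.
For $D=\rKSD$ or $D=\MMD$, the test rejects for large values of the V-statistic $nD^2(\hat P_n,Q)$.
We allow the MMD test to use exact expectations under $Q$, so it incurs no error from sampling the null.
We say that $D$ \emph{detects} the sequence $(P_n)$ if this statistic tends to infinity in probability.
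The statistic is tight under the null, so detection implies that the power tends to one at every fixed level.

\begin{Corollary}
Let both tests use the kernel $\exp(\kappa x^\top y)$.
\begin{enumerate}
\item For a Fisher-Bingham null with $\kappa>\gamma$, rKSD detects every sequence that MMD detects, and also some that MMD does not.
\item For a Fisher-Bingham null with $\kappa<\gamma$, some sequence is detected by MMD but not by rKSD.
\item For nondegenerate $V$ of degree $m\ge3$ and any $\kappa$, some sequence with $\MMD(P_n,Q)=n^{-1/m+o(1)}$ is detected by MMD but not by rKSD.
\end{enumerate}
\end{Corollary}

\begin{proof}
Each $D(\hat P_n,Q)$ is the norm of an average of bounded independent random elements of a Hilbert space.
Hence $\E|D(\hat P_n,Q)-D(P_n,Q)|^2\le C/n$, and $D$ detects $(P_n)$ if and only if $\sqrt n\,D(P_n,Q)\to\infty$.
The first claim of part 1 now follows from Theorem \ref{thm:FB}.

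For the second claim, let $Y_\ell$ be a real harmonic of degree $\ell$ with $\|Y_\ell\|_2=1$.
Take $P_n=Q+(n\lambda_\ell)^{-1/2}Y_\ell\sigma$, where $\ell=\ell_n\to\infty$ slowly enough for the density to be positive.
Then $\sqrt n\,\MMD(P_n,Q)=1$.
Since $\sum_{i<j}\|X_{ij}Y_\ell\|_2^2\ge\ell^2$, the terms of degree $\ell$ in \eqref{eq:dual} give $\sqrt n\,\rKSD(P_n,Q)\ge\ell-C$.

For parts 2 and 3, put $\eps_n=n^{-1/2}/\log n$.
Choose $P_n$ with $\rKSD(P_n,Q)\le\eps_n$ and $\MMD(P_n,Q)\ge\omega_{\rKSD}(\eps_n)/2$, and apply Theorems \ref{thm:FB} and \ref{thm:high}.
\end{proof}

\section{CONCLUSION}\label{sec:conc}

We have replaced qualitative separation for directional Stein discrepancies by sharp rates that hold over all alternatives.
With the von Mises-Fisher kernel and $d\ge3$, the discrepancy in spherical coordinates controls MMD only logarithmically.
The rotation-invariant discrepancy controls it linearly for a Fisher-Bingham null once $\kappa$ exceeds the largest eigenvalue gap, a condition that can be checked without the normalization constant.
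For generic exponential models of degree $m\ge3$, the exponent is $2/m$ for every $\kappa$.

Three questions remain.
At $\kappa=\gamma$, Theorem \ref{thm:FB} does not decide whether the linear bound holds.
For degenerate $V$ of degree $m\ge3$, we have proved only the upper bound.
Finally, the constant in the linear bound comes from a compactness argument, so we do not know how it depends on $d$, $A$, $b$ and $\kappa$.

\end{document}
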